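# Decomposing the Haar Distribution on the Orthogonal Group along an Arbitrary Set of Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Gamma$ be Haar distributed on the group $\mathcal O_p$ of $p\times p$ orthogonal matrices. Eaton and Muirhead showed that the first row and first column of $\Gamma$ are conditionally independent given $\Gamma_{11}$, and they found the distribution of $\Gamma$ given that row and column. We extend their decomposition to an arbitrary set $S$ of entries. The set has a combinatorial closure $\bar S$, which is a Young diagram once rows and columns are renumbered. Given the entries in $S$, those in $\bar S\setminus S$ split into independent groups, one for each maximal rectangle of $\bar S$. A group has an explicit density when its rectangle is $r\times s$ with $r+s\le p$. The rest of $\Gamma$ is an explicit function of $\Gamma_{\bar S}$ and of independent symmetric beta variables and signs. We also prove a converse, assuming that $r+s<p$ for every rectangle in the closure of the entries involved. Under this assumption, two sets of entries are conditionally independent given a third if and only if no rectangle in the closure meets both.

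## 1. Introduction and Summary

Throughout, $\Gamma$ has the Haar distribution on $\mathcal O_p$. We write $\mathcal L(\cdot\mid *)$ for a conditional distribution, a prime for the transpose, $\|\cdot\|$ for the operator norm, and $[r]=\{1,\dots,r\}$. A *pattern* is a set $S\subseteq[p]\times[p]$ of cells, and $\Gamma_S$ is the family of entries in those cells.

Eaton and Muirhead (2008) treated the pattern formed by the first row and the first column. Their Theorem 1.1 says that, given $\Gamma_{11}$, the remainders of this row and column are independent and uniform on spheres. Their Theorem 1.2 expresses the rest of $\Gamma$ through a Haar matrix on $\mathcal O_{p-2}$. They also announced versions with a $q\times q$ corner. We ask what replaces this decomposition for a general pattern, and which other conditional independences hold among the entries of $\Gamma$.

The answers depend on a directed graph whose vertices are the rows and the columns. For row $i$ and column $j$, draw the arc $i\to j$ if $(i,j)\in S$, and the arc $j\to i$ otherwise. Write $\rightsquigarrow$ for the existence of a directed path. The *closure* of $S$ is

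$$\bar S=\{(i,j): \text{row } i\rightsquigarrow\text{column } j\}\supseteq S. \tag{1.1}$$

A *rectangle* is a nonempty pattern $I\times J$. A *Young diagram* is a pattern that contains $[i]\times[j]$ whenever it contains $(i,j)$. By Proposition 3.1, rows and columns can be renumbered so that $\bar S$ is a Young diagram, and this does not affect $\mathcal L(\Gamma)$. The maximal rectangles of $\bar S$ are then

$$R_m=[r_m]\times[s_m],\qquad r_1<\dots<r_n,\quad s_1>\dots>s_n .$$

Put $N_m=R_m\setminus S$, and call $w(S)=\max_m(r_m+s_m)$ the *width* of $S$. A Young diagram is its own closure, while the closure of $\{(1,1),(2,2)\}$ is $[2]\times[2]$.

Next, let $D=\{(i,j):i+j\le p+1\}$. Take independent variables $\theta_{ij}$, $(i,j)\in D$, with $\theta_{ij}$ distributed as one coordinate of a uniform unit vector in $R^{p+2-i-j}$. Thus $\theta_{ij}$ has density proportional to $(1-x^2)^{(p-i-j-1)/2}$ on $(-1,1)$ if $i+j\le p$, and is a fair sign if $i+j=p+1$. Set $\rho_{ij}=(1-\theta_{ij}^2)^{1/2}$. For $i+j\le p$, let $g_{ij}$ be the $p\times p$ identity with the block

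$$\begin{pmatrix}\theta_{ij}&\rho_{ij}\\ \rho_{ij}&-\theta_{ij}\end{pmatrix}$$

substituted in coordinates $i+j-1$ and $i+j$. For $i+j=p+1$, let $g_{ij}=\operatorname{diag}(I_{p-1},\theta_{ij})$. Define

$$G(\theta)=T_p\cdots T_2T_1,\qquad T_i=g_{i1}g_{i2}\cdots g_{i,p+1-i}. \tag{1.2}$$

**Theorem 1.1:** Let $S$ be any nonempty pattern, numbered so that $\bar S$ is a Young diagram.

(a) The sets $N_1,\dots,N_n$ are disjoint, with union $\bar S\setminus S$. Given $\Gamma_S$, the families $\Gamma_{N_1},\dots,\Gamma_{N_n}$ are independent, and
$$\mathcal L(\Gamma_{N_m}\mid\Gamma_S)=\mathcal L(\Gamma_{N_m}\mid\Gamma_{S\cap R_m}).$$
If $r_m+s_m\le p$, this distribution has a density proportional to
$$\det(I-Y'Y)^{(p-r_m-s_m-1)/2}\,1\{\|Y\|<1\}. \tag{1.3}$$
Here $Y$ is the $r_m\times s_m$ matrix with the given entries on $S\cap R_m$ and the free variables on $N_m$.

(b) A version of $\mathcal L(\Gamma\mid\Gamma_{\bar S})$ is $\mathcal L(G(\theta))$, where the $\theta_{ij}$ with $(i,j)\in\bar S\cap D$ are computed from $\Gamma_{\bar S}$ by the recursion (2.1), and the other $\theta_{ij}$ are independent with the distributions above.

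Our main result determines the conditional independences.

**Theorem 1.2:** Let $A,B,C$ be disjoint patterns with $A$ and $B$ nonempty, and let $S=A\cup B\cup C$. Consider the following statements.

(i) $\Gamma_A$ and $\Gamma_B$ are conditionally independent given $\Gamma_C$.

(ii) No rectangle contained in $\bar S$ meets both $A$ and $B$.

(iii) After renumbering rows and columns, there are Young diagrams $\lambda\supseteq A$ and $\nu\supseteq B$ with $\lambda\cap\nu\subseteq C\subseteq\lambda\cup\nu$.

The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i) always hold. If $w(S)<p$, the three statements are equivalent.

The closure uses only rows and columns that meet $S$. So $w(S)<p$ holds whenever $S$ meets $r$ rows and $s$ columns with $r+s<p$. It also holds for some patterns with $(p-1)(p-2)/2$ cells, such as $\{(i,j):i+j<p\}$. The equivalence can fail when $w(S)=p+2$ (Remark 4.1). We do not settle the widths $p$ and $p+1$.

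The next result shows that both of the Eaton–Muirhead theorems have been extended as far as possible in the following senses.

**Corollary 1.3:**

(a) In Theorem 1.2, suppose that $w(S)<p$ and that $C$ is a single cell. Then (i) holds if and only if one of $A,B$ lies in the row of that cell and the other lies in its column.

(b) In Theorem 1.1, suppose that $w(S)<p$. Then no $\Gamma_{N_m}$ splits into two nonempty subfamilies that are independent given $\Gamma_S$.

These independences are easily lost. For example, $\Gamma_{12}$ and $\Gamma_{21}$ are independent given $\Gamma_{11}$. For $p\ge7$, Theorem 1.2 shows that they are dependent given $(\Gamma_{11},\Gamma_{33})$.

Several ingredients come from earlier work. The product (1.2) is a form of the Euler angle parametrization of Hurwitz (1897); see Diaconis and Forrester (2017), and Diaconis and Shahshahani (1987) for the underlying subgroup algorithm. The triangular dependence of entries on parameters is familiar from the theory of Schur parameters (Constantinescu (1996)). Thus Section 2, and with it the case where $S$ is a Young diagram, is classical in substance. Conditioning on linear constraints $\Gamma X=Y$ is standard; see Rangan, Schniter and Fletcher (2019). Ramachandran, Shu and Wang (2023) showed that the projection of $\mathcal O_p$ on its strictly upper triangular entries is convex, and described the fibres over its interior. For completion of partial contractions, see Arveson (1975) and Johnson and Rodman (1986).

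The independence statements above parallel the hyper Markov property of the Wishart distribution (Dawid and Lauritzen (1993)) and factorizations over prime components (Roverato (2002)). To our knowledge, the decomposition through $\bar S$ and the converse in Theorem 1.2 are new. The converse is the substantial part of the paper. It cannot be read off from the support: for $p\ge4$ the pair $(\Gamma_{11},\Gamma_{22})$ has a square as its support, yet it is dependent.

Section 2 studies the parametrization. Section 3 proves Theorem 1.1 and the direct part of Theorem 1.2. Section 4 proves the converse, using two technical results placed in the Appendix.

## 2. A Parametrization Adapted to Young Diagrams

**Proposition 2.1:** The matrix $G(\theta)$ is Haar distributed on $\mathcal O_p$.

**Proof:** The case $p=1$ is clear. By induction, $T_p\cdots T_2=\operatorname{diag}(1,\Delta)$, where $\Delta$ is Haar on $\mathcal O_{p-1}$ and independent of $T_1$. The first row of $G(\theta)$ is that of $T_1$, namely
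$$(\theta_{11},\ \rho_{11}\theta_{12},\ \rho_{11}\rho_{12}\theta_{13},\ \dots),$$
and this is uniform on the unit sphere. Given this row, $G(\theta)$ has the unique left $\mathcal O_{p-1}$-invariant distribution on the orthogonal matrices with that first row. A Haar matrix has the same two properties. ∎

From now on we take $\Gamma=G(\theta)$. Its entries are sums over lattice paths. A path enters the array at the top of a column, moves down or left through cells of $D$, and exits at the left end of a row. In a visited cell $(k,l)$ it collects the factor

- $\theta_{kl}$ if it enters from above and leaves to the left;
- $-\theta_{kl}$ if it enters from the right and leaves downward;
- $\rho_{kl}$ if it goes straight.

Its weight is the product of these factors.

**Proposition 2.2:** The entry $\Gamma_{ij}$ is the total weight of the paths from column $j$ to row $i$. In particular, it depends only on the $\theta_{kl}$ with $k\le i$ and $l\le j$. For $(i,j)\in D$, almost surely

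$$\theta_{ij}=\frac{\Gamma_{ij}-M_{ij}}{\prod_{k<i}\rho_{kj}\prod_{l<j}\rho_{il}}, \tag{2.1}$$

where $M_{ij}$ is the total weight of those paths from column $j$ to row $i$ that avoid the cell $(i,j)$.

**Proof:** Label the top and left sides of cell $(k,l)$ by the coordinate $k+l-1$, and its bottom and right sides by $k+l$. The factors listed above are then the entries of $g_{kl}$ that carry the incoming coordinate to the outgoing one.

Expand the product (1.2) and follow a coordinate through the factors from right to left. The first factor acting on coordinate $j$ is $g_{1j}$. After $g_{kl}$, the next factor acting on $k+l$ is $g_{k+1,l}$. The next factor acting on $k+l-1$ is $g_{k,l-1}$ if $l>1$, and there is none if $l=1$. The terms of the expansion are therefore the weights of the paths.

A path from column $j$ to row $i$ stays in $[i]\times[j]$. Exactly one such path visits $(i,j)$, and its weight is $\theta_{ij}$ times the denominator in (2.1). That denominator is positive almost surely. ∎

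**Proposition 2.3:**

(a) If $\lambda$ is a Young diagram, then $\Gamma_\lambda$ and $\theta_{\lambda\cap D}$ determine each other almost surely.

(b) Let $\lambda_1,\dots,\lambda_n,\mu$ be Young diagrams with $\lambda_m\cap\lambda_{k}\subseteq\mu$ for $m\ne k$. Given $\Gamma_\mu$, the $\Gamma_{\lambda_m}$ are independent, and $\mathcal L(\Gamma_{\lambda_m}\mid\Gamma_\mu)=\mathcal L(\Gamma_{\lambda_m}\mid\Gamma_{\lambda_m\cap\mu})$.

**Proof:** Part (a) follows from Proposition 2.2, applying (2.1) in order of increasing $i+j$. For (b), $\Gamma_{\lambda_m}$ is a function of the parameters in $\lambda_m\cap\mu$ and the parameters in $\lambda_m\setminus\mu$. The sets $\lambda_m\setminus\mu$ are disjoint from each other and from $\mu$, and the parameters are independent. Now apply (a) to $\mu$ and to $\lambda_m\cap\mu$. ∎

**Example 2.1 (The Eaton–Muirhead decomposition):** Factors of (1.2) that act on disjoint coordinates commute. Moving the $g_{i1}$ to the left gives
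$$\Gamma=(g_{p1}\cdots g_{21})\;g_{11}\begin{pmatrix}I_2&0\\0&\Delta\end{pmatrix}(g_{12}\cdots g_{1p}).$$
Here $\Delta$ is built from the $\theta_{ij}$ with $i,j\ge2$, and is Haar on $\mathcal O_{p-2}$ by Proposition 2.1. The four factors are independent, and this is the representation of Eaton and Muirhead.

## 3. The Conditional Distribution Given a Pattern

**Proposition 3.1:**

(a) Rows and columns can be renumbered so that $\bar S$ is a Young diagram.

(b) If row $i$ and column $j$ satisfy $i\rightsquigarrow j\rightsquigarrow i$, then $(i,j)$ lies in exactly one maximal rectangle of $\bar S$. This applies to every cell of $\bar S\setminus S$.

**Proof:** Let $J(i)=\{j:i\rightsquigarrow j\}$. If $j\in J(i)\setminus J(k)$, then $(k,j)\notin S$. Hence $i\rightsquigarrow j\to k$, and $J(k)\subseteq J(i)$. So the sets $J(i)$ are nested, which gives (a).

For (b), let $I(j)=\{k:k\rightsquigarrow j\}$. If $k\in I(j)$ and $l\in J(i)$, then $k\rightsquigarrow j\rightsquigarrow i\rightsquigarrow l$. Thus $I(j)\times J(i)\subseteq\bar S$, and this rectangle contains every rectangle in $\bar S$ through $(i,j)$. Finally, a cell of $\bar S\setminus S$ satisfies $i\rightsquigarrow j\to i$. ∎

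We use the following classical fact (Khatri (1970); Eaton (1989, Chapter 7)). If $r+s\le p$, an $r\times s$ block of $\Gamma$ has density

$$f_{r,s}(Y)=c_{p,r,s}\det(I-Y'Y)^{(p-r-s-1)/2}\,1\{\|Y\|<1\}. \tag{3.1}$$

**Proof of Theorem 1.1:** By Proposition 3.1(b), the $N_m$ are disjoint and the Young diagram
$$\mu=\bigcup_{m\ne k}(R_m\cap R_{k})$$
lies in $S$. By Proposition 2.3(b), the $\Gamma_{R_m}$ are independent given $\Gamma_\mu$, and the conditional distribution of $\Gamma_{R_m}$ involves only $\Gamma_{R_m\cap\mu}$.

Now condition also on all the $\Gamma_{S\cap R_m}$. Each of these is a function of its own $\Gamma_{R_m}$, so independence is preserved. The $m$th distribution becomes $\mathcal L(\Gamma_{R_m}\mid\Gamma_{S\cap R_m})$, because $R_m\cap\mu\subseteq S\cap R_m$. Formula (1.3) follows from (3.1). Part (b) is Proposition 2.3(a) with $\lambda=\bar S$, combined with the independence of the parameters. ∎

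**Proof of (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i) in Theorem 1.2:** Assume (ii). Let $\lambda$ be the union of the $R_m$ that meet $A$, and let $\nu$ be the union of the others. Then $\lambda\cup\nu=\bar S$, the diagram $\lambda$ misses $B$, and $\nu$ misses $A$. Also $\lambda\cap\nu\subseteq\mu\subseteq S$, so $\lambda\cap\nu\subseteq C$. This gives (iii).

Assume (iii). By Proposition 2.3(b), $\Gamma_\lambda$ and $\Gamma_\nu$ are independent given $\Gamma_{\lambda\cap\nu}$. They remain independent after further conditioning on $\Gamma_{C\cap\lambda}$ and $\Gamma_{C\cap\nu}$, which gives (i). ∎

The converse requires the density of $\Gamma_S$. Consider the open convex set
$$K=\{X_S:\ X\text{ is }p\times p,\ \|X\|<1\}\subseteq R^S .$$
For $x\in R^S$, let $F_m(x)$ be the integral of $f_{r_m,s_m}$ over the entries in $N_m$, with the entries in $S\cap R_m$ fixed at $x$.

**Proposition 3.2:** If $w(S)<p$, then $\Gamma_S$ has a density $f$ that vanishes off $K$ and is positive and continuous on $K$. On $K$ it is given by

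$$f(x)=\frac{\prod_{m=1}^nF_m(x)}{\prod_{m=1}^{n-1}f_{r_m,s_{m+1}}(x_{R_m\cap R_{m+1}})}. \tag{3.2}$$

**Proof:** We have $(R_1\cup\dots\cup R_m)\cap R_{m+1}=[r_m]\times[s_{m+1}]$. Repeated use of Proposition 2.3(b) and (3.1) shows that $\Gamma_{\bar S}$ has density $\prod f_{r_m,s_m}/\prod f_{r_m,s_{m+1}}$ where the numerator is positive, and zero elsewhere. Integrating over the $N_m$ gives (3.2) on the open set $K^*$ where all the $F_m$ are positive, and zero off $K^*$.

Clearly $K\subseteq K^*$. Conversely, $K^*$ lies in the support of $\Gamma_S$, and hence in the topological closure of $K$. An open convex set is the interior of its closure, so $K^*=K$.

The exponents in (3.1) are nonnegative here, so each integrand is bounded, and it is continuous off $\{\|Y\|=1\}$. This set is null in any affine subspace that meets the open unit ball. Dominated convergence gives continuity on $K$. ∎

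Theorem 1.1 leads to the following algorithm for drawing $\Gamma$ given $\Gamma_S$.

1. Compute $\bar S$ from (1.1) and renumber.
2. Draw each $\Gamma_{N_m}$ separately from $\mathcal L(\Gamma_{N_m}\mid\Gamma_{S\cap R_m})$, which is (1.3) when $r_m+s_m\le p$.
3. Compute the parameters in $\bar S\cap D$ from (2.1).
4. Draw the remaining parameters independently and form (1.2).

## 4. The Converse

Assume that $w(S)<p$, that (i) holds, and that (ii) fails. Choose $a=(i,j)\in A$ and $b=(k,l)\in B$ in a common rectangle of $\bar S$, so that
$$i\rightsquigarrow l,\qquad k\rightsquigarrow j .$$
By (i), $\Gamma_a$ and $\Gamma_b$ are independent given $\Gamma_{S\setminus\{a,b\}}$. We shall derive a contradiction.

Write points of $R^S$ as $(y,z,c)$, where $y$ and $z$ are the coordinates at $a$ and $b$. Let $\langle\cdot,\cdot\rangle$ be the trace inner product. For a rectangle $I_0\times J_0$ containing $a$ and $b$, put $S_0=S\cap(I_0\times J_0)$ and
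$$K_0=\{X_{S_0}:\ X\text{ is indexed by }I_0\times J_0,\ \|X\|<1\}.$$
This is the section of $K$ on which all coordinates outside $S_0$ vanish.

**Proposition 4.1:**

(a) If $(y_1,z_1,c)$ and $(y_2,z_2,c)$ lie in $K$, then so do $(y_1,z_2,c)$ and $(y_2,z_1,c)$, and
$$f(y_1,z_1,c)\,f(y_2,z_2,c)=f(y_1,z_2,c)\,f(y_2,z_1,c). \tag{4.1}$$

(b) At every boundary point $x$ of $K_0$ there is a nonzero $\Omega\in R^{S_0}$ such that $\langle\Omega,\cdot\rangle\le\langle\Omega,x\rangle$ on $K_0$ and $\Omega_a\Omega_b=0$.

**Proof:** Conditional independence gives (4.1) for almost all $(y_1,y_2,z_1,z_2,c)$. The left side is positive near the given values. Hence almost every point near $(y_1,z_2,c)$ or $(y_2,z_1,c)$ lies in $K$. These two points are thus interior to the closure of $K$, and so belong to $K$. Continuity gives (4.1) at the given values.

Let $e_a,e_b$ be the coordinate vectors. By (a), $K_0$ is the intersection of the open convex cylinders $K_0+Re_a$ and $K_0+Re_b$. Since $x\notin K_0$, it lies outside one of them. A linear functional separating $x$ from that cylinder has the properties in (b). ∎

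First suppose that both $(i,l)$ and $(k,j)$ lie in $S$. If $a$ and $b$ share a row or a column, take $c=0$. Then the values $(y,z)=(0.9,0)$ and $(0,0.9)$ give points of $K$, but $(0.9,0.9)$ does not. Otherwise, let $c$ equal $0.7$ at $(i,l)$ and $(k,j)$, and zero elsewhere. Then $(0.5,-0.5)$ and $(-0.5,0.5)$ give points of $K$, but $(0.5,0.5)$ does not. Both conclusions contradict Proposition 4.1(a).

So, interchanging $a$ and $b$ if necessary, we may assume that $(i,l)\notin S$. In particular, $i\ne k$ and $j\ne l$. The next result reduces the problem to one family of subpatterns.

**Proposition 4.2:** For some $t\ge1$, there are rows labelled $I_0=\{0,\dots,t\}$ or $\{0,\dots,t+1\}$, and columns labelled $J_0=\{1,\dots,t+1\}$ or $\{0,\dots,t+1\}$, such that

$$S_0=\{(m,n)\in I_0\times J_0:\ n\le m+1\}\setminus\{(1,1),\dots,(t,t)\}, \tag{4.2}$$

and $a=(0,\min J_0)$, $b=(\max I_0,t+1)$.

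**Proof:** If $(k,j)\notin S$, take $t=1$, with rows $i,k$ and columns $j,l$. Now suppose $(k,j)\in S$.

Take a shortest directed path from $\{i,j\}$ to $\{k,l\}$. Prefix the arc $i\to j$ if it starts at $j$, and append $k\to l$ if it ends at $k$. The result is a path with distinct vertices,
$$i=i_0\to j_1\to i_1\to\dots\to j_t\to i_t\to j_{t+1}=l,$$
and $t\ge1$ because $(i,l)\notin S$. Its arcs show that $(i_m,j_{m+1})\in S$ and $(i_m,j_m)\notin S$.

Any other arc pointing forward along this path saves at least two steps. It cannot join $i$ to $l$, so it would produce a shorter path from $\{i,j\}$ to $\{k,l\}$. No such arc exists, and therefore $(i_m,j_n)\notin S$ for $n\ge m+2$, while $(i_m,j_n)\in S$ for $n<m$.

If $j\ne j_1$, add the column $j_0=j$. The shortest path then starts at $i$, and an arc $j\to i_m$ with $1\le m\le t$ would shorten it. So $(i_m,j_0)\in S$ for $0\le m\le t$. Likewise, if $k\ne i_t$, add the row $i_{t+1}=k$; then $(i_{t+1},j_n)\in S$ for $1\le n\le t+1$. If both are added, their common cell is $(k,j)\in S$. Label row $i_m$ by $m$ and column $j_n$ by $n$. ∎

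We keep these labels and distinguish two cases. In the first, the dependence is visible in the shape of $K$. In the second, it is detected by the size of $f$.

**Case 1: $t\ge3$, or $t+1\in I_0$, or $0\in J_0$.**

Let $U=(u_0,\dots,u_t)$ and $V=(v_0,\dots,v_t)$ be given by Proposition A.1. Since $U'U=V'V$, there is a matrix $X$ that maps the range of $V$ isometrically, with $Xv_q=u_q$, and vanishes on its orthogonal complement. By (A.2), we can choose successively $d_0,\dots,d_t>0$ such that

$$d_{m-1}u_{m-1}(m)v_{m-1}(m)+d_mu_m(m)v_m(m)=0,\qquad 1\le m\le t. \tag{4.3}$$

These equations determine $(d_0,\dots,d_t)$ up to a scalar. Put $\Omega^*=\sum_q d_qu_qv_q'$. By (A.1), only terms with $n-1\le q\le m$ contribute to its $(m,n)$ entry. Together with (4.3), this shows that $\Omega^*$ is supported on $S_0$. Moreover,
$$\Omega^*_a=d_0u_0(0)v_0(\min J_0)\ne0,\qquad \Omega^*_b=d_tu_t(\max I_0)v_t(t+1)\ne0 .$$

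If $\|Y\|<1$, then
$$\langle\Omega^*,Y\rangle<\sum_qd_q\|u_q\|\,\|v_q\|=\langle\Omega^*,X\rangle .$$
Since $\|X\|=1$, it follows that $x=X_{S_0}$ is a boundary point of $K_0$.

Let $\Omega$ be the functional that Proposition 4.1(b) provides at $x$, regarded as a matrix supported on $S_0$. Then $X$ maximizes $\langle\Omega,Y\rangle$ over $\|Y\|\le1$. Write a singular value decomposition $\Omega=\sum_h\sigma_hy_hz_h'$ with $\sigma_h>0$. The maximum equals $\sum_h\sigma_h$, so $y_h'Xz_h=1$ for every $h$. Hence $Xz_h=y_h$, and $z_h$ lies in the range of $V$. Consequently $\Omega=UMV'$ for a symmetric matrix $M$.

For $0\le m<n\le t$, the cell $(m,n+1)$ is not in $S_0$, so
$$0=\Omega_{m,n+1}=\sum_{q\le m,\ h\ge n}u_q(m)\,M_{qh}\,v_h(n+1).$$
Since $u_m(m)v_n(n+1)\ne0$, downward induction on $n-m$ gives $M_{mn}=0$. So $M$ is diagonal. The conditions $\Omega_{mm}=0$ say that its diagonal satisfies (4.3). Thus $\Omega$ is a nonzero multiple of $\Omega^*$, which contradicts $\Omega_a\Omega_b=0$.

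**Case 2: $t\in\{1,2\}$, $I_0=\{0,\dots,t\}$ and $J_0=\{1,\dots,t+1\}$.**

The path of Proposition 4.2 and the arc from column $t+1$ to row $0$ form a directed cycle through all of $I_0$ and $J_0$. So $I_0\times J_0$ lies in a maximal rectangle $R_m$ of $\bar S$, and by Proposition 3.1(b) it meets no other. At points of $K$ supported on $S_0$, every factor of (3.2) except $F_m$ is evaluated at zero. At such points $f$ is therefore a fixed positive multiple of $F_m$, and Proposition A.3 applies with $N=N_m$. Below, $\asymp$ means that the ratio of the two sides lies between two positive constants depending only on $p$ and $S$.

For $t=1$, we have $S_0=\{a,b\}$, with $a$ and $b$ in different rows and columns. Proposition A.3, with $X_1=y$ and $\sigma=z$, gives
$$f(y,z,0)\asymp\kappa_1(y)\kappa_2(z)(1-y^2z^2)^{-1/2},\qquad |y|,|z|<1 .$$
Hence, for $0<\tau<1$,
$$\frac{f(\tau,\tau,0)\,f(0,0,0)}{f(\tau,0,0)\,f(0,\tau,0)}\asymp(1-\tau^4)^{-1/2}.$$
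The left side equals $1$ by (4.1), while the right side is unbounded as $\tau\uparrow1$. This is a contradiction.

For $t=2$, the pattern $S_0$ consists of $a=(0,1)$, $b=(2,3)$, $(2,1)$ and $(1,2)$. Let $\xi,\eta,\zeta,\sigma\in[0,1)$ and $\rho=(1-\xi^2)^{1/2}$. Place $\sigma$ in the cell $(1,2)$. In rows $2,0$ and columns $1,3$, taken in that order, place
$$X_1=\begin{pmatrix}\xi&\rho\eta\\ \rho\zeta&-\xi\eta\zeta\end{pmatrix}.$$
Thus $y=\rho\zeta$, $z=\rho\eta$, and the lower right cell is the only cell of $X_1$ outside $S$.

For a $2\times2$ matrix $Y$ we have $\det(I-Y'Y)=1-\operatorname{tr}Y'Y+(\det Y)^2$. It follows that
$$\det X_1=-\eta\zeta,\qquad \det(I-X_1'X_1)=\rho^2(1-\eta^2)(1-\zeta^2)>0,$$
so $\|X_1\|<1$. The derivative of $\det(I-Y'Y)$ with respect to the lower right entry, evaluated at $X_1$, is $2\xi\eta\zeta+2\xi\det X_1=0$. The gradient of $\log\det(I-Y'Y)$ is $-2Y(I-Y'Y)^{-1}$, so $X_1(I-X_1'X_1)^{-1}$ vanishes in that cell. The four cells $(1,1)$, $(1,3)$, $(0,2)$, $(2,2)$ lie outside $S$. All the hypotheses of Proposition A.3 therefore hold, and
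$$f\asymp\kappa_1(X_1)\kappa_2(\sigma)\,\delta(\eta,\zeta)^{-1/2},\qquad \delta(\eta,\zeta)=\det(I-\sigma^2X_1'X_1).$$

Fix $\xi$, and apply (4.1) with $\eta,\zeta\in\{0,\tau\}$, once at $\sigma$ and once at $\sigma=0$. On dividing the two identities, the factors $\kappa_1$ and $\kappa_2$ cancel. We obtain
$$\frac{\delta(\tau,\tau)\,\delta(0,0)}{\delta(\tau,0)\,\delta(0,\tau)}\asymp1,$$
uniformly in $\xi,\sigma,\tau\in(0,1)$. As $\xi\uparrow1$, we have $X_1\to\operatorname{diag}(1,-\eta\zeta)$, so
$$\delta(\eta,\zeta)\to(1-\sigma^2)(1-\sigma^2\eta^2\zeta^2).$$
The ratio thus tends to $1-\sigma^2\tau^4$, which can be arbitrarily small. This contradiction completes the proof of Theorem 1.2. ∎

**Proof of Corollary 1.3:** For (a), sufficiency follows from (iii), with $\lambda$ and $\nu$ the row and the column of the given cell. Conversely, take $\lambda$ and $\nu$ as in (iii). Both contain $(1,1)$, so $C=\lambda\cap\nu=\{(1,1)\}$. Each contains another cell, and hence contains $(1,2)$ or $(2,1)$. They share neither of these cells. So one lies in the first row and the other in the first column.

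For (b), put $S^+=S\cup N_m$. Each arc in the graph of $S^+$ is an arc or a path in the graph of $S$. Hence $\overline{S^+}\subseteq\bar S$ and $w(S^+)<p$. If $N_m$ is split into nonempty sets $A$ and $B$, the rectangle $R_m\subseteq S^+$ meets both. Apply Theorem 1.2 with $C=S$. ∎

**Remark 4.1:** Let $p\ge3$ and let $S$ consist of the first two rows, so that $w(S)=p+2$. Take $A=\{(1,1)\}$ and $B=\{(2,2)\}$, and let $C$ be the rest of $S$. The unit lengths of the two rows determine $|\Gamma_{11}|$ and $|\Gamma_{22}|$ from $\Gamma_C$. Their orthogonality determines the signs almost surely. So (i) holds trivially, although (ii) fails.

## Appendix

**Section A.1:** Here we construct the vectors used in Case 1.

**Proposition A.1:** Let $I_0,J_0$ be as in Proposition 4.2, and suppose that $t\ge3$, or $t+1\in I_0$, or $0\in J_0$. There are vectors $u_0,\dots,u_t\in R^{I_0}$ and $v_0,\dots,v_t\in R^{J_0}$ with the same Gram matrix such that

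$$u_q(m)=0\ \ (m<q),\qquad u_q(q)\ne0,\qquad v_q(n)=0\ \ (n>q+1),\qquad v_q(q+1)\ne0, \tag{A.1}$$

$$u_{m-1}(m)\,u_m(m)\,v_{m-1}(m)\,v_m(m)<0,\qquad 1\le m\le t, \tag{A.2}$$

and $u_t(\max I_0)\ne0$, $v_0(\min J_0)\ne0$.

**Proof:** Let $\Phi,\Psi$ be positive definite matrices indexed by $0,\dots,t$. Cholesky factorization gives $v_q\in R^{\{1,\dots,t+1\}}$ with Gram matrix $\Phi$, and $u_q\in R^{\{0,\dots,t\}}$ with Gram matrix $\Psi$, satisfying (A.1). Projecting orthogonally off $v_0,\dots,v_{m-2}$, and off $u_{m+1},\dots,u_t$, we find

$$\phi_m:=v_{m-1}(m)v_m(m)=\Phi_{m-1,m}-\Phi_{m-1,E}\Phi_{EE}^{-1}\Phi_{E,m},\qquad E=\{0,\dots,m-2\},$$

$$\psi_m:=u_{m-1}(m)u_m(m)=\Psi_{m-1,m}-\Psi_{m-1,E}\Psi_{EE}^{-1}\Psi_{E,m},\qquad E=\{m+1,\dots,t\}.$$

Condition (A.2) says that $\phi_m\psi_m<0$. Let $\varepsilon>0$ be small, and let $\mathbf 1$ be the vector of ones.

Suppose $0\in J_0$. Take $\Phi=I-\varepsilon\mathbf{11}'$ and $\Psi=I+\varepsilon\mathbf{11}'$. For $I\pm\varepsilon\mathbf{11}'$, the expressions above equal $\pm\varepsilon/(1\pm\varepsilon|E|)$, so $\phi_m<0<\psi_m$. If $t+1\in I_0$, put $\alpha=1$ and give every $u_q$ the extra coordinate $u_q(t+1)=\alpha$. Otherwise put $\alpha=0$. Give every $v_q$ the extra coordinate $v_q(0)=(\alpha^2+2\varepsilon)^{1/2}$. Both Gram matrices are now $I+(\alpha^2+\varepsilon)\mathbf{11}'$.

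Suppose $0\notin J_0$ and $t+1\in I_0$. Interchange the choices of $\Phi$ and $\Psi$, and put $u_q(t+1)=(2\varepsilon)^{1/2}$. Both Gram matrices are then $I+\varepsilon\mathbf{11}'$.

In the remaining case $t\ge3$. Take $\Phi=\Psi$ symmetric with unit diagonal and
$$\Phi_{0n}=\varepsilon\ \ (2\le n\le t),\qquad \Phi_{1t}=\varepsilon,$$
$$\Phi_{01}=\tfrac34\varepsilon^2,\qquad \Phi_{12}=\tfrac12\varepsilon^3,\qquad \Phi_{m-1,m}=\tfrac14\varepsilon^2\ \ (3\le m\le t),$$
the other entries above the diagonal being zero. The inverse of every principal submatrix is $I+O(\varepsilon)$. Substitution gives:

| | $\phi_m$ | $\psi_m$ |
|---|---|---|
| $m=1$ | $\frac34\varepsilon^2$ | $-\frac14\varepsilon^2+O(\varepsilon^3)$ |
| $m=2$, $t=3$ | $-\frac14\varepsilon^3$ | $\frac14\varepsilon^3$ |
| $m=2$, $t\ge4$ | $-\frac14\varepsilon^3$ | $\frac12\varepsilon^3+O(\varepsilon^4)$ |
| $3\le m\le t$ | $-\frac34\varepsilon^2+O(\varepsilon^3)$ | $\frac14\varepsilon^2$ |

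For small $\varepsilon$ the signs are opposite in every line. ∎

**Section A.2:** Fix $\gamma\ge0$ and a nonempty set $N\subseteq[r]\times[s]$. Identify $R^N$ with the $r\times s$ matrices supported on $N$. For $\|X\|<1$, define

$$F(X)=\int_{R^N}\det\big(I-(X+Z)'(X+Z)\big)^\gamma\,1\{\|X+Z\|<1\}\,dZ,$$

$$P=(I-XX')^{-1},\qquad Q=(I-X'X)^{-1},\qquad \Omega=XQ .$$

In this section the constants in $\asymp$ depend only on $r$, $s$ and $\gamma$.

The first result compares the domain of integration with an ellipsoid at its analytic center. This idea is standard in interior point theory; see Barvinok and Rudelson (2021) and Doğan, Leake and Ravichandran (2022) for volume estimates of the same kind. We need only a crude bound, which is uniform in $X$.

**Proposition A.2:** If $\Omega$ vanishes on $N$, then
$$F(X)\asymp\det(I-X'X)^\gamma(\det H)^{-1/2},$$
where $H$ is the matrix of the positive definite quadratic form

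$$Z\mapsto\operatorname{tr}(PZQZ')+\operatorname{tr}(\Omega'Z\Omega'Z),\qquad Z\in R^N. \tag{A.3}$$

**Proof:** Put $d=r+s$ and
$$W=\begin{pmatrix}I&X\\X'&I\end{pmatrix},\qquad L(Z)=W^{-1/2}\begin{pmatrix}0&Z\\Z'&0\end{pmatrix}W^{-1/2}.$$
Then $\det W=\det(I-X'X)$, and
$$F(X)=(\det W)^\gamma\int_{R^N}\det(I+L(Z))^\gamma\,1\{I+L(Z)\text{ is positive definite}\}\,dZ .$$
Since
$$W^{-1}=\begin{pmatrix}P&-\Omega\\-\Omega'&Q\end{pmatrix},$$
we have $\operatorname{tr}L(Z)=-2\langle\Omega,Z\rangle=0$, and $\frac12\operatorname{tr}L(Z)^2$ is the form (A.3). The form is positive definite because $L$ is injective.

If $I+L$ is positive definite, its eigenvalues have sum $d$. Hence $\det(I+L)\le1$ and $\operatorname{tr}L^2\le d^2$. If $\operatorname{tr}L^2\le\frac14$, then $I+L$ is positive definite and $\det(I+L)\ge2^{-d}$. The integral therefore lies between constant multiples of the volumes of two ellipsoids. Each volume is a constant times $(\det H)^{-1/2}$. ∎

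**Proposition A.3:** Divide the rows into three groups, and likewise the columns. The first groups have the same size $q\ge1$, the second groups have size one, and the third groups may be empty. Suppose that $N$ contains the blocks $(1,2)$ and $(2,1)$, but not the cell forming the block $(2,2)$. Then there are positive functions $\kappa_1,\kappa_2$ such that

$$F\big(\operatorname{diag}(X_1,\sigma,0)\big)\asymp\kappa_1(X_1)\,\kappa_2(\sigma)\,\det(I-\sigma^2X_1'X_1)^{-1/2}$$

whenever $|\sigma|<1$, $\|X_1\|<1$, and $X_1(I-X_1'X_1)^{-1}$ vanishes on the cells of $N$ in the block $(1,1)$.

**Proof:** The matrices $P,Q,\Omega$ are block diagonal, with third blocks $I,I,0$, and $\Omega$ vanishes on $N$. In terms of the blocks $Z_{gh}$ of $Z$, the form (A.3) is
$$\sum_{g,h}\Big\{\operatorname{tr}(P_gZ_{gh}Q_hZ_{gh}')+\operatorname{tr}(\Omega_g'Z_{gh}\Omega_h'Z_{hg})\Big\}.$$
Since $Z_{22}=0$, this is the direct sum of three forms:

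- a form in $(Z_{11},Z_{13},Z_{31},Z_{33})$, whose coefficients depend only on $X_1$;
- a form in $(Z_{23},Z_{32})$, whose coefficients depend only on $\sigma$;
- a form in $(Z_{12},Z_{21})$, whose $2q$ coordinates are all free.

Let $\omega_1,\dots,\omega_q$ be the singular values of $X_1$. In the orthonormal coordinates given by its singular vectors, the last form is
$$\sum_{h=1}^q\frac{y_h^2+z_h^2+2\sigma\omega_hy_hz_h}{(1-\omega_h^2)(1-\sigma^2)} .$$
Its determinant is
$$\det(I-\sigma^2X_1'X_1)\,\det(I-X_1'X_1)^{-2}\,(1-\sigma^2)^{-2q}.$$
Also $\det(I-X'X)=(1-\sigma^2)\det(I-X_1'X_1)$. The result now follows from Proposition A.2. ∎
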